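\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the limits of single photon pulse shaping by active quantum linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A passive quantum linear system cannot change the power spectrum of a photon except by losing part of it. If the input and target pulses have spectral overlap $\eta$, the probability $F$ of finding exactly one photon in the target mode is at most $\eta$. We ask how much is gained by allowing amplifiers and squeezers. The systems are stable and time-invariant, with any number of oscillators and channels. Unused inputs are in vacuum, and output modes other than the target are discarded. We prove that, up to a single mode Bogoliubov transformation, every output mode is an input mode with the same power spectrum, displaced by the outcomes of two homodyne measurements. For a single photon input it follows that $1-F\geq(1-\eta)/2$, and that the least error over all pulse pairs of overlap $\eta$ is $\frac23(1-\eta)+O((1-\eta)^2)$. Further photons, in orthogonal pulses of no larger overlap, do not improve the constant $\frac23$. We also find exactly the largest Wigner negativity that one photon can retain at each $\eta$. One degenerate parametric amplifier approaches both limits. Finally, for any given pair of scalar pulses with even spectra, and with a delay allowed, we obtain an exact variational formula for the optimal negativity.
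\end{abstract}

\section{Introduction}\label{sec:intro}

A time-invariant linear system acts on each frequency separately, so it cannot move energy from one part of a spectrum to another. In classical signal processing this is seldom an obstacle. To turn a pulse $\nu$ into a pulse $\mu$, one attenuates where $\nu$ is too strong and amplifies where it is too weak. For quantum signals both steps have a price, since attenuation loses photons and amplification adds them.

Zhang and James \cite{ZJ} described the response of {\em quantum linear systems}, both passive and active, to single photon inputs; see \cite{Z,ZD} for later developments. Building on Milburn \cite{Mil}, they also proved a synthesis theorem \cite[Theorem 6]{ZJ}. Under rationality and stability assumptions, a passive system converts a photon with pulse $\nu$ into a photon with pulse $\mu$ if their Fourier transforms satisfy
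\begin{equation}\label{eq:equal}
|\hat\nu(\omega)|=|\hat\mu(\omega)|,\qquad \omega\in\mathbb R .
\end{equation}
The active elements covered by their analysis play no part in this synthesis. When (\ref{eq:equal}) fails, the usual remedy is time-dependent control, as in \cite{KGS}. This paper examines how far (\ref{eq:equal}) can be relaxed by using gain while keeping the system time-invariant.

We measure the failure of (\ref{eq:equal}) by the {\em spectral overlap}
\begin{equation}\label{eq:eta}
\eta=\eta(\nu,\mu):=\Big(\int_{-\infty}^\infty|\hat\nu(\omega)|\,|\hat\mu(\omega)|\,d\omega\Big)^2\in[0,1].
\end{equation}
We judge a system by the state of the output mode $\mu$ alone, which is what a receiver matched to $\mu$ captures. Let $F$ be the probability that this mode contains exactly one photon, and let $N$ be minus its mean parity. Thus $N$ is the depth of the Wigner function at the origin, scaled to equal $1$ for a perfect photon. With one photon as input, passive systems give $F\leq\eta$ and $N\leq2\eta-1$.

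Our main result, Theorem \ref{thm:bound}, states that with one photon as input every stable quantum linear system satisfies $2F-1\leq N\leq W(\eta)$, where
\begin{equation}\label{eq:W}
W(\cos^2\theta):=\max_{0\leq\varphi\leq\pi/2}\cos\varphi\,\big[\cos^2\theta-\sin^2(\theta-\varphi)\big],\qquad 0\leq\theta\leq\frac\pi2 .
\end{equation}
Theorem \ref{thm:sharp} shows that, as the system and the pulses vary with $\eta\in(0,1)$ fixed,
\begin{equation}\label{eq:main}
\sup N=W(\eta),\qquad \inf\,(1-F)=\tfrac23(1-\eta)+O\big((1-\eta)^2\big).
\end{equation}
So gain can improve pulse shaping, but for small mismatch it removes at most one third of the error. The constant $\frac23$ is unchanged if any number of photons is supplied, in orthogonal pulses of overlap at most $\eta$ (Theorem \ref{thm:many}). For a given pair of scalar pulses with even spectra, Theorem \ref{thm:pair} gives the exact supremum of $N$ when a delay is allowed. It is positive whenever both spectra are positive almost everywhere, whereas passive systems lose all negativity at $\eta\leq\frac12$.

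The bound rests on a normal form, Theorem \ref{thm:normal}, which is valid for every input state. The closest earlier result that we know is due to Tziperman et al.\ \cite{TCKM}; see also \cite{CMH}. In the spirit of the Bloch--Messiah reduction \cite{Br}, they express an output mode of a given amplifier through three input modes and compute its state. Their reduction allows time-dependent pumps and does not restrict the spectra of these modes. The new point in Theorem \ref{thm:normal} is that, under time invariance, all but one of the input modes can be measured, and the remaining one has the spectrum of $\mu$. This makes it possible to optimize over all systems.

Several related ideas are known. Measuring the light lost at a beam splitter and feeding the result forward is the method of \cite{LRHB,SFLA}, and our extremal example imitates it. Parametric driving that cancels the noise in one quadrature of a mismatched transducer is studied in \cite{ZXCTJ}. The Wigner function of a photon at the origin is used to assess teleportation in \cite{MFF}. Limits on what passive optics can do with many imperfect photons are proved in \cite{BL}.

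{\em Notation}. The symbols $\ast$, $\#$ and $\dag$ denote the complex conjugate or operator adjoint, the entrywise conjugate, and the conjugate transpose. The Euclidean norm is $|\cdot|$. The norm and inner product of $L^2(\mathbb R,\mathbb C^m)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the latter antilinear in its first argument. A {\em pulse} is a unit vector of this space, and $\hat f(\omega)=(2\pi)^{-1/2}\int e^{-i\omega t}f(t)dt$. For an $m$-channel field $b(t)$, put $B(f)=\int f(t)^\dag b(t)dt$, so that $[B(f),B^\ast(g)]=\langle f,g\rangle$. The quadratures are $Q(f)=B(f)+B^\ast(f)$ and $P(f)=Q(if)$. Finally, $x_+=\max(x,0)$.

\section{Quantum Linear Systems and Output Modes}\label{sec:systems}

Sec.~\ref{sec:io} recalls the model of \cite{ZJ} and derives the two constraints that it places on an output mode. Sec.~\ref{sec:photons} gives formulas for $F$ and $N$, and Sec.~\ref{sec:passive} treats passive systems.

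\subsection{Steady-state input-output relations}\label{sec:io}

Let $G$ be an asymptotically stable quantum linear system with $m$ channels. In steady state its output is given by the convolutions
\[
b_{out}=g^-\star b+g^+\star b^\# .
\]
The frequency responses $\Xi^\pm(\omega)=\int e^{-i\omega t}g^\pm(t)dt$ are bounded. They satisfy the flat-unitary relation \cite{GJN}, \cite[Proposition 1]{ZJ}, whose blocks read
\begin{equation}\label{eq:flat}
\Xi^-(\omega)\Xi^-(\omega)^\dag-\Xi^+(\omega)\Xi^+(\omega)^\dag=I,\qquad
\Xi^-(\omega)\Xi^+(-\omega)^T=\Xi^+(\omega)\Xi^-(-\omega)^T .
\end{equation}
Passive systems have $\Xi^+=0$. Our upper bounds on $F$ and $N$ use only (\ref{eq:flat}) and boundedness, so they also apply to stable networks with delay lines and static squeezers.

The {\em output mode} with pulse $\mu$ is
\[
c:=\int\mu(t)^\dag b_{out}(t)dt=B(f)+B^\ast(h),
\]
where $\hat f(\omega)=\Xi^-(\omega)^\dag\hat\mu(\omega)$ and $\hat h(\omega)=\Xi^+(-\omega)^T\hat\mu(-\omega)^\#$. By (\ref{eq:flat}), for almost every $\omega$,
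\begin{align}
|\hat f(\omega)|^2-|\hat h(-\omega)|^2&=|\hat\mu(\omega)|^2,\label{eq:c1}\\
\hat f(\omega)^\dag\hat h(\omega)&=\hat f(-\omega)^\dag\hat h(-\omega).\label{eq:c2}
\end{align}
In particular $\|f\|^2-\|h\|^2=1$. The quadratures of $c$ are
\[
c+c^\ast=Q(w_1),\qquad -i(c-c^\ast)=P(w_2),\qquad w_1:=f+h,\quad w_2:=f-h,
\]
and $\langle w_1,w_2\rangle=1-2i\,\mathrm{Im}\langle f,h\rangle$.

A {\em Bogoliubov transform} of $c$ is a mode $c'=\alpha c+\beta c^\ast$ with $|\alpha|^2-|\beta|^2=1$. It equals $B(f')+B^\ast(h')$, where
\begin{equation}\label{eq:bog}
f'=\alpha^\ast f+\beta^\ast h,\qquad h'=\alpha h+\beta f ,
\end{equation}
and again $\|f'\|^2-\|h'\|^2=1$. On the quadratures, these transformations are exactly the real $2\times2$ matrices of determinant one.

\subsection{Photon inputs}\label{sec:photons}

Except in Sec.~\ref{sec:normal} and Theorem \ref{thm:many}, the input state is the single photon state $B^\ast(\nu)|0\rangle$, where $\nu$ is a pulse.

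\begin{definition}
The {\em fidelity} $F$ of the output mode is the probability that $c^\ast c=1$. Its {\em negativity} is $N:=-\mathbb E[(-1)^{c^\ast c}]$.
\end{definition}

The probability of an odd photon number is $(1+N)/2$. Hence, for any input,
\begin{equation}\label{eq:FN}
F\leq(1+N)/2 .
\end{equation}
For $z\in\mathbb R^2$ let $w_z=z_1w_1+iz_2w_2=(z_1+iz_2)f+(z_1-iz_2)h$. The quadratic form $\|w_z\|^2$ is positive definite, because $\|f\|>\|h\|$. In terms of the characteristic function $\chi(z)=\mathbb E[e^{iQ(w_z)}]$ of the mode, the standard phase space formulas are
\begin{equation}\label{eq:phase}
N=-\frac1{2\pi}\int\chi(z)dz,\qquad F=\frac1\pi\int\chi(z)(1-|z|^2)e^{-|z|^2/2}dz .
\end{equation}
In particular, $N$ is invariant under Bogoliubov transforms. If $\nu_1,\ldots,\nu_n$ are orthonormal pulses and the input is $\prod_kB^\ast(\nu_k)|0\rangle$, then
\begin{equation}\label{eq:chi}
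\chi(z)=e^{-\|w_z\|^2/2}\prod_{k=1}^n\big(1-|\langle\nu_k,w_z\rangle|^2\big).
\end{equation}
For $n=1$, the Wigner function is therefore a centered Gaussian multiplied by the sum of a constant and a nonnegative quadratic form. It takes negative values if and only if $N>0$, and then its minimum is at the origin.

\begin{lemma}\label{lem:formulas}
Let the input be $B^\ast(\nu)|0\rangle$, and suppose that $\langle w_1,w_2\rangle=1$. Put $a_j=|\langle w_j,\nu\rangle|$, $V_j=\|w_j\|^2$ and $r_j=1/(1+V_j)$. Then
\begin{align}
N&=\Psi(a_1,a_2,V_1,V_2):=\frac1{\sqrt{V_1V_2}}\Big(\frac{a_1^2}{V_1}+\frac{a_2^2}{V_2}-1\Big),\label{eq:N}\\
F&=2\sqrt{r_1r_2}\,\big[1-r_1-r_2+a_1^2r_1(3r_1+r_2-1)+a_2^2r_2(3r_2+r_1-1)\big].\label{eq:F}
\end{align}
\end{lemma}
\begin{IEEEproof}
Here $\|w_z\|^2=V_1z_1^2+V_2z_2^2$, while $|\langle\nu,w_z\rangle|^2$ is $a_1^2z_1^2+a_2^2z_2^2$ plus a multiple of $z_1z_2$. The last term contributes nothing to (\ref{eq:phase}). What remains are moments of independent Gaussian variables, with variances $1/V_j$ for $N$ and $r_j$ for $F$.
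\end{IEEEproof}

\subsection{Passive systems}\label{sec:passive}

For a passive system, $h=0$ and $|\hat f|=|\hat\mu|$. Thus $F=|\langle f,\nu\rangle|^2\leq\eta$ and $N=2F-1\leq2\eta-1$. For scalar pulses these bounds can be approached if the target may be delayed, because the next lemma lets us match the spectral phases.

\begin{lemma}\label{lem:allpass}
Let $\xi,\xi'$ be scalar pulses with $|\hat\xi|=|\hat\xi'|$, and let $\delta>0$. There are $\tau\geq0$ and a cascade of cavities and a phase shifter, with frequency response $\Theta$, such that $\|\Theta\hat\xi-e^{-i\omega\tau}\hat\xi'\|<\delta$.
\end{lemma}
\begin{IEEEproof}
Write $\hat\xi'=\psi\hat\xi$ with $|\psi|=1$. Let $\psi_\tau$ be the convolution of $\psi$ with the Fej\'er kernel whose transform is supported in $[-\tau,\tau]$. Then $|\psi_\tau|\leq1$, and $\psi_\tau\to\psi$ almost everywhere as $\tau\to\infty$. Moreover, $e^{-i\omega\tau}\psi_\tau$ lies in the unit ball of $H^\infty$ of the right half plane. By Carath\'eodory's theorem \cite[Theorem I.2.1]{Gar}, each element of this ball is a locally uniform limit of finite Blaschke products, and so a weak-$\ast$ limit on the boundary. A cavity has transfer function $(s-\kappa/2+i\omega_0)/(s+\kappa/2+i\omega_0)$, so these products are the cascades in question. The claim follows from
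$\|\Theta\hat\xi-e^{-i\omega\tau}\hat\xi'\|^2=2-2\,\mathrm{Re}\int\Theta e^{i\omega\tau}\psi^\ast|\hat\xi|^2d\omega$.
\end{IEEEproof}

\section{A normal form for output modes}\label{sec:normal}

For a passive system, the output mode $c=B(f)$ is an input mode with the same spectrum as $\mu$. In this section we find the counterpart of this fact for active systems. We begin with an inequality, whose proof treats the frequencies $\omega$ and $-\omega$ together because an active system couples them.

\begin{lemma}\label{lem:key}
If $\alpha\geq1$ and $\beta\in\mathbb C$ satisfy $\alpha^2-|\beta|^2=1$, then
$\int|\hat\mu|\,|\alpha\hat f+\beta\hat h|\,d\omega\geq1$.
\end{lemma}
\begin{IEEEproof}
Fix a pair of frequencies $\omega_1=-\omega_2$, and put
\[
m_j=|\hat\mu(\omega_j)|,\quad x_j=|\hat f(\omega_j)|,\quad y_j=|\hat h(-\omega_j)|,\quad E_j=|\alpha\hat f(\omega_j)+\beta\hat h(\omega_j)| .
\]
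It suffices to prove $m_1E_1+m_2E_2\geq m_1^2+m_2^2$ and integrate over the pairs. This is trivial if $m_1=m_2=0$. Otherwise, by symmetry and homogeneity, assume $m_1=1$ and $m_2=\lambda\in[0,1]$. By (\ref{eq:c1}), $x_1^2=1+y_1^2$ and $x_2^2=\lambda^2+y_2^2$. From now on write $\beta$ for $|\beta|$. We use the triangle inequalities
\begin{equation}\label{eq:tri}
E_1\geq\alpha x_1-\beta y_2,\qquad E_2\geq\alpha x_2-\beta y_1,
\end{equation}
and the elementary inequality
\begin{equation}\label{eq:cosh}
\alpha\sqrt{1+y^2}-\beta|y|\geq1,\qquad y\in\mathbb R .
\end{equation}

Suppose first that $y_2\leq\lambda y_1$. Write $y_2=\lambda y$ with $0\leq y\leq y_1$. Since $(1-\lambda)(y_1-\lambda y)\geq0$, we have $\lambda(y_1+y)\leq y_1+\lambda^2y$. By (\ref{eq:tri}) and (\ref{eq:cosh}),
\[
E_1+\lambda E_2\geq\alpha\sqrt{1+y_1^2}+\lambda^2\alpha\sqrt{1+y^2}-\beta\lambda(y_1+y)\geq1+\lambda^2 .
\]

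Suppose next that $y_2>\lambda y_1$, that is, $x_2>\lambda\sqrt{1+y_1^2}$. By (\ref{eq:c2}), $|\hat f(\omega_1)^\dag\hat h(\omega_1)|\leq x_2y_1$. Therefore
\[
E_1^2\geq\alpha^2x_1^2+\beta^2y_2^2-2\alpha\beta x_2y_1=\alpha^2-\lambda^2\beta^2+(\alpha y_1-\beta x_2)^2 .
\]
Together with (\ref{eq:tri}), this gives $E_1+\lambda E_2\geq\Phi(x_2,y_1)$, where
\[
\Phi(x,y)=\sqrt{\alpha^2-\lambda^2\beta^2+(\alpha y-\beta x)^2}+\lambda(\alpha x-\beta y).
\]
Along the ray $(x,y)=(x_2-\alpha t,\,y_1-\beta t)$, $t\geq0$, the first term of $\Phi$ is constant and the second is nonincreasing. Since $x\to-\infty$, the ray meets the curve $x=\lambda\sqrt{1+y^2}$. On this curve the square root in $\Phi$ equals $\alpha\sqrt{1+y^2}-\lambda\beta y$. Hence, at the meeting point,
\[
\Phi=(1+\lambda^2)\alpha\sqrt{1+y^2}-2\lambda\beta y\geq1+\lambda^2 ,
\]
by $2\lambda\leq1+\lambda^2$ and (\ref{eq:cosh}).
\end{IEEEproof}

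In the next statement we adjoin to $G$ one uncoupled vacuum channel, which has no effect on $c$.

\begin{theorem}\label{thm:normal}
Let $G$ be a stable quantum linear system, and let $c$ be its output mode with pulse $\mu$. There are a Bogoliubov transform $c'$ of $c$ and pairwise orthogonal $u,v_1,v_2\in L^2(\mathbb R,\mathbb C^{m+1})$ such that $|\hat u(\omega)|=|\hat\mu(\omega)|$ almost everywhere and
\begin{equation}\label{eq:normal}
c'+c'^\ast=Q(u)+Q(v_1),\qquad -i(c'-c'^\ast)=P(u)+P(v_2).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Consider the subsets of $\mathbb C^2$
\[
\mathcal K=\big\{(\langle u,f\rangle,\langle u,h\rangle):u\in L^2(\mathbb R,\mathbb C^m),\ |\hat u|\leq|\hat\mu|\big\},\qquad
\mathcal L=\big\{(x,y):\mathrm{Re}\,x\geq\sqrt{1+|y|^2}\big\}.
\]
Both are convex, and $\mathcal L$ is closed. The admissible $u$ form a weakly compact set, so $\mathcal K$ is compact. If the two sets were disjoint, there would be $\alpha,\beta\in\mathbb C$ with
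\[
\int|\hat\mu|\,|\alpha\hat f+\beta\hat h|\,d\omega=\max_{\mathcal K}\mathrm{Re}(\alpha x+\beta y)<\inf_{\mathcal L}\mathrm{Re}(\alpha x+\beta y).
\]
The infimum is finite only if $\alpha$ is real and $\alpha\geq|\beta|$, and then it equals $\sqrt{\alpha^2-|\beta|^2}$. The strict inequality survives a small increase of $\alpha$, so we can rescale to $\alpha^2-|\beta|^2=1$. This contradicts Lemma \ref{lem:key}.

Hence some admissible $u$ has $|\langle u,f\rangle|^2-|\langle u,h\rangle|^2\geq1$. Multiply $u$ by a number in $(0,1]$ to obtain equality. Then give $\hat u$ the component $\sqrt{|\hat\mu|^2-|\hat u|^2}$ in the extra channel. Now $|\hat u|=|\hat\mu|$ and $\|u\|=1$.

Define $c'$ by taking $\alpha=\langle u,f\rangle$ and $\beta=-\langle u,h\rangle$ in (\ref{eq:bog}). Then $\langle u,f'\rangle=1$ and $\langle u,h'\rangle=0$. Replacing $u$ by $e^{i\phi}u$ in this construction multiplies $\langle f',h'\rangle$ by $e^{-2i\phi}$, so we may assume that $\langle f',h'\rangle$ is real. The vectors $v_1=f'-u+h'$ and $v_2=f'-u-h'$ satisfy (\ref{eq:normal}) and are orthogonal to $u$. Finally, $\langle v_1,v_2\rangle=\langle f'+h',f'-h'\rangle-1=0$.
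\end{IEEEproof}

\begin{remark}{\rm
The observables $Q(v_1)$ and $P(v_2)$ commute with each other and with $B(u)$. So, for every input state, the state of $c'$ can be produced by measuring them and displacing the mode $u$ by the outcomes. In this sense, anything that $G$ recovers from outside the mode $u$ reaches the target as classical information. No causality is claimed for this equivalent scheme.}
\end{remark}

\section{Limits of photon shape synthesis}\label{sec:limits}

We now apply the normal form to photon inputs. Sec.~\ref{sec:bound} proves the bound, Sec.~\ref{sec:sharp} shows that it is sharp, and Sec.~\ref{sec:many} allows further photons.

\subsection{A bound for all systems}\label{sec:bound}

In (\ref{eq:W}), no $\varphi>\theta$ does better than $\varphi=\theta$, even if the squared sine is dropped. Hence, with $\eta=\cos^2\theta$,
\begin{equation}\label{eq:W2}
W(\eta)=\max_{0\leq\varphi\leq\pi/2}\cos\varphi\,\big[\eta-(\sin(\theta-\varphi))_+^2\big].
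\end{equation}
So $W$ is nondecreasing, and $\eta^{3/2}\leq W(\eta)\leq\eta$. For $0\leq\varphi\leq\theta$, the expression being maximized is $1-\theta^2-\varphi^2/2-(\theta-\varphi)^2+O(\theta^4)$. Its quadratic part is largest at $\varphi=2\theta/3$, which gives
\begin{equation}\label{eq:Wexp}
W(\eta)=1-\tfrac43(1-\eta)+O\big((1-\eta)^2\big).
\end{equation}

\begin{theorem}\label{thm:bound}
Let a stable quantum linear system be driven by $B^\ast(\nu)|0\rangle$, and let $\eta=\eta(\nu,\mu)$. Then the output mode with pulse $\mu$ satisfies
\[
N\leq W(\eta),\qquad 1-F\geq\frac{1-W(\eta)}2\geq\frac{1-\eta}2 .
\]
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:FN}) it suffices to bound $N$, and we may assume $N>0$. We compute $N$ for the mode $c'$ of Theorem \ref{thm:normal}, which has $w_j=u+v_j$ and $\langle w_1,w_2\rangle=1$. Write
\[
w_j/\|w_j\|=C_ju+S_je_j,\qquad C_j=1/\|w_j\|,\quad S_j=\sqrt{1-C_j^2},
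\]
where $e_j=v_j/\|v_j\|$, or $e_j=0$ if $v_j=0$. Put $x_0=|\langle u,\nu\rangle|$ and $x_j=|\langle e_j,\nu\rangle|$. Then $x_0^2+x_1^2+x_2^2\leq1$. Since $|\hat u|=|\hat\mu|$, we also have $x_0\leq\sqrt\eta=\cos\theta$. By (\ref{eq:N}),
\[
N\leq C_1C_2\Big[\sum_{j=1}^2(C_jx_0+S_jx_j)^2-1\Big].
\]
Increase $x_1$ until $x_0^2+x_1^2+x_2^2=1$, which preserves this inequality. The bracket then equals $x_0^2-d^2$, where $d\geq0$ and $d^2=\sum_j(C_jx_j-S_jx_0)^2$.

By symmetry assume $C_1\leq C_2$. Define $L$ and $\varphi\in[0,\pi/2]$ by
\[
\Big(C_1,\sqrt{S_1^2+S_2^2}\Big)=L(\cos\varphi,\sin\varphi),\qquad L=\sqrt{1+S_2^2}\geq1 .
\]
The triangle inequality in $\mathbb R^2$ gives
\[
d\geq C_1\sqrt{1-x_0^2}-x_0\sqrt{S_1^2+S_2^2}\geq L\sin(\theta-\varphi).
\]
Thus $0<x_0^2-d^2\leq\eta-(\sin(\theta-\varphi))_+^2$. Moreover, $C_1C_2=\sqrt{1-S_2^4}\,\cos\varphi\leq\cos\varphi$. Now (\ref{eq:W2}) gives $N\leq W(\eta)$.
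\end{IEEEproof}

In particular, condition (\ref{eq:equal}) must hold almost everywhere if $F$ is to approach $1$, even when active systems of unbounded size are allowed.

\subsection{Sharpness}\label{sec:sharp}

The extremal system is the amplifier of \cite[Example 2]{ZJ}.

\emph{Example 1.} (Degenerate parametric amplifier) Consider
\[
\dot a=-\tfrac\kappa2a+\tfrac\epsilon2a^\ast-\sqrt\kappa\,b,\qquad b_{out}=\sqrt\kappa\,a+b,\qquad-\kappa<\epsilon<\kappa .
\]
The rates $\rho=(\kappa-\epsilon)/2$ and $\sigma=(\kappa+\epsilon)/2$ can be any positive numbers. The two quadratures have transfer functions $T(s)=(s-\sigma)/(s+\rho)$ and $1/T(-s)$. So, for a real pulse $\mu$,
\begin{equation}\label{eq:dpa}
\hat w_1=T(i\omega)^\ast\hat\mu,\qquad\hat w_2=\hat\mu/T(i\omega),\qquad\langle w_1,w_2\rangle=1 .
\end{equation}
Introduce the decaying and rising pulses
\[
\mu_\gamma(t)=\sqrt{2\gamma}\,e^{-\gamma t}\,1_{t>0},\qquad\xi_\rho(t)=-\sqrt{2\rho}\,e^{\rho t}\,1_{t<0}.
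\]
They are orthogonal, and their two-sided Laplace transforms are $\sqrt{2\gamma}/(s+\gamma)$ and $\sqrt{2\rho}/(s-\rho)$. For $\mu=\mu_\gamma$, partial fractions give
\begin{equation}\label{eq:w12}
w_1=\frac{\gamma-\sigma}{\gamma+\rho}\,\mu_\gamma+\sqrt{\frac\gamma\rho}\,\frac{\rho+\sigma}{\gamma+\rho}\,\xi_\rho,\qquad
w_2=\frac{\gamma-\rho}{\gamma+\sigma}\,\mu_\gamma+\sqrt{\frac\gamma\sigma}\,\frac{\rho+\sigma}{\gamma+\sigma}\,\xi_\sigma .
\end{equation}
By Gauss's formula for the arithmetic-geometric mean,
\begin{equation}\label{eq:agm}
\sqrt{\eta(\xi_\rho,\mu_\gamma)}=\frac{\sqrt{\gamma\rho}}\pi\int\frac{d\omega}{\sqrt{(\omega^2+\gamma^2)(\omega^2+\rho^2)}}=\frac{\sqrt{\gamma\rho}}{\mathrm{agm}(\gamma,\rho)} .
\end{equation}
This tends to $0$ as $\rho\to0$, since the integral is $O(\log(1/\rho))$.

\begin{theorem}\label{thm:sharp}
Fix $\eta\in(0,1)$. Over all stable quantum linear systems and all pulses with $\eta(\nu,\mu)=\eta$, the supremum of $N$ is $W(\eta)$. The infimum of $1-F$ is $\frac23(1-\eta)+O((1-\eta)^2)$ as $\eta\to1$. Both statements remain true if only single degenerate parametric amplifiers are allowed.
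\end{theorem}
\begin{IEEEproof}
Theorem \ref{thm:bound} and (\ref{eq:Wexp}) give one direction. For the other, write $\eta=\cos^2\theta$ and fix $\varphi\in(0,\pi/2)$. In Example 1 take $\gamma=1$ and $\sigma=g\sqrt\rho$, where $g=\tan\varphi$, and let $\rho\to0$. By (\ref{eq:w12}),
\[
\|w_1-\mu_1-g\xi_\rho\|\to0,\qquad\|w_2-\mu_1\|\to0 .
\]
Take $\nu=\cos\theta'\,\mu_1+\sin\theta'\,\xi_\rho$ with $\theta'\in[0,\pi/2]$. Then $|\sqrt{\eta(\nu,\mu_1)}-\cos\theta'|$ is at most the quantity (\ref{eq:agm}). For small $\rho$, continuity lets us choose $\theta'$ so that $\eta(\nu,\mu_1)=\eta$, and then $\theta'\to\theta$. Hence
\[
(a_1,a_2,V_1,V_2)\to(\cos\theta+g\sin\theta,\ \cos\theta,\ 1+g^2,\ 1).
\]
By (\ref{eq:N}), $N\to\cos\varphi\,[\cos^2\theta-\sin^2(\theta-\varphi)]$, whose supremum over $\varphi$ is $W(\eta)$. By (\ref{eq:F}), for $g\leq\theta$ the limit of $F$ is
\[
1-\theta^2+g\theta-\tfrac34g^2+O(\theta^4).
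\]
The choice $g=2\theta/3$ gives $1-\frac23\theta^2+O(\theta^4)$.
\end{IEEEproof}

In this construction a fraction $1-\eta$ of the photon lies in a narrow band where the target has almost no weight. A passive filter loses this fraction. The amplifier, operated near threshold, adds one of its quadratures to the target mode. At $\eta=\frac12$, for instance, $N$ approaches $W(\frac12)=2/(3\sqrt3)\approx0.385$, while passive systems give $N\leq0$.

\subsection{Multichannel photon inputs}\label{sec:many}

One might hope to assemble a good photon from many mismatched ones. The next result, proved in the Appendix, limits this. It covers the inputs with one photon in each channel studied in \cite{ZJ}, as well as trains of orthogonal pulses in one channel.

\begin{theorem}\label{thm:many}
There is an absolute constant $\delta_0>0$ with the following property. Let a stable quantum linear system be driven by $\prod_{k=1}^nB^\ast(\nu_k)|0\rangle$, where $n\geq1$ and the pulses $\nu_k$ are orthonormal. Put $\eta=\max_k\eta(\nu_k,\mu)$. Then the output mode with pulse $\mu$ satisfies
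\[
1-F\geq\min\big\{\delta_0,\ (1-W(\eta))/2\big\}.
\]
\end{theorem}

\section{Optimal synthesis for a given pair of pulses}\label{sec:pair}

Theorem \ref{thm:sharp} optimizes over the pulses as well as the system. We now fix scalar pulses $\nu$ and $\mu$, placed in the first input and output channels. We assume that their spectra $p=|\hat\nu|^2$ and $q=|\hat\mu|^2$ are even, as is the case for real pulses. Let $N_{opt}$ be the supremum of $N$ over all stable quantum linear systems, with any number of channels, and all delayed targets $\mu(t-\tau)$, $\tau\geq0$.

Call a measurable function $k:\mathbb R\to(0,\infty)$ a {\em gain profile} if it is even and both $k$ and $1/k$ are bounded. Put
\[
Y(k)=\Big(\int\sqrt{pq}\,k\,d\omega,\ \int\frac{\sqrt{pq}}k\,d\omega,\ \int qk^2d\omega,\ \int\frac q{k^2}\,d\omega\Big).
\]
The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:pair}
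If $p$ and $q$ are even, then $N_{opt}=\sup_k\Psi(Y(k))$, where $\Psi$ is defined in (\ref{eq:N}) and $k$ ranges over gain profiles. The value is approached by one-channel cascades of cavities, phase shifters and degenerate parametric amplifiers.
\end{theorem}

Here and in the Appendix we use Lyapunov's convexity theorem \cite[Theorem 5.5]{Rud}: if $\phi:(0,\infty)\to\mathbb R^d$ is integrable and $t\in[0,1]$, then $\int_E\phi=t\int\phi$ for some measurable set $E$.

\begin{corollary}\label{cor:threshold}
Let $p,q$ be even, with $q>0$ almost everywhere, and let $\Omega=\{\omega:p(\omega)>0\}$. Then $N_{opt}>0$ if and only if $\int_\Omega q\,d\omega>\frac12$.
\end{corollary}
\begin{IEEEproof}
Suppose $\int_\Omega q>\frac12$, and let $g=\max(1,\lambda\sqrt{p/q})$. As $\lambda\to\infty$,
\[
\|g\sqrt q-\lambda\sqrt p\|^2=\int(\sqrt q-\lambda\sqrt p)_+^2\to1-\int_\Omega q .
\]
Fixing a large $\lambda$ and truncating $g$, we obtain a bounded even $g\geq1$ for which this squared distance is less than $\frac12$. Then $a=\int\sqrt{pq}\,g$ satisfies $a^2>\int qg^2-\frac12$. Set $k=g\pm\sqrt{g^2-1}$, so that $1/k=g\mp\sqrt{g^2-1}$. By Lyapunov's theorem, the sign can be chosen as an even function of $\omega$ so that $\pm\sqrt{pq(g^2-1)}$ and $\pm qg\sqrt{g^2-1}$ both integrate to zero. Then $Y(k)=(a,a,V,V)$ with $V=2\int qg^2-1<2a^2$, and so $\Psi(Y(k))>0$.

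Conversely, suppose $\int_\Omega q\leq\frac12$, and let $Y(k)=(a_1,a_2,V_1,V_2)$. The functions $d_1=k\sqrt q-a_1\sqrt p$ and $d_2=\sqrt q/k-a_2\sqrt p$ satisfy $\|d_j\|^2=V_j-a_j^2$ and
\[
\|d_1\|\|d_2\|\geq\int_{\mathbb R\setminus\Omega}d_1d_2-\int_\Omega d_1d_2=1-2\int_\Omega q+a_1a_2\geq a_1a_2 .
\]
Squaring gives $a_1^2/V_1+a_2^2/V_2\leq1$, that is, $\Psi(Y(k))\leq0$.
\end{IEEEproof}

A pulse supported on a half line has a spectrum that is positive almost everywhere. So Wigner negativity can be transferred between any two real pulses of this kind, however small their overlap.

\emph{Example 2.} (Change of linewidth) Let $\nu=\xi_\Gamma$ and $\mu=\mu_\gamma$. By (\ref{eq:agm}), $\eta=\gamma\Gamma/\mathrm{agm}(\gamma,\Gamma)^2$. For $\Gamma=13\gamma$ this is about $0.488$, so every passive system gives a nonnegative Wigner function. Now use the amplifier of Example 1 with $\rho=\Gamma$ and $\sigma=\gamma$. By (\ref{eq:w12}), $w_1=\sqrt{\gamma/\Gamma}\,\nu$, so one quadrature is transferred without noise, as in the half matching of \cite{ZXCTJ}. Also $\|w_2\|^2=(\gamma^2+\Gamma^2)/(2\gamma^2)$ and $\langle w_2,\nu\rangle=\sqrt{\Gamma/\gamma}$. By (\ref{eq:N}),
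\[
N=\Big(\frac{2\gamma\Gamma}{\gamma^2+\Gamma^2}\Big)^{3/2},
\]
which is positive for every ratio of linewidths.

\section{Conclusions}

We have studied how far active elements can relax the equal spectrum condition for single photon pulse shaping. As a function of the spectral overlap, the largest Wigner negativity is $W(\eta)$, and the least error is asymptotically two thirds of the passive error. For scalar pulses with even spectra, the optimal negativity has also been found for each pair. We have not determined the exact optimal fidelity for a given pair, or the effect of additional photons when the mismatch is large. An extension of the normal form to several output modes is also left open.

\appendix

\section*{Proofs}

\emph{Proof of Theorem \ref{thm:many}:~} If no such $\delta_0$ exists, there is a sequence of systems, inputs and targets with $F\to1$ and $F>(1+W(\eta))/2$. The number $n$ may vary along the sequence. We show that eventually one photon dominates, and that the others can only reduce $N$.

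Let $\phi(y)=(1-y)e^{-y/2}$ for $y\geq0$. This function tends to $0$ at infinity and has its unique minimum at $y=3$, where it is negative. Also $|\phi(y)|\leq e^{-y/5}$, because $(y-1)e^{-3y/10}\leq\frac{10}3e^{-13/10}<1$. Define the quadratic forms $V(z)=\|w_z\|^2$ and $R_k(z)=|\langle\nu_k,w_z\rangle|^2$. Then $\sum_kR_k\leq V$, and (\ref{eq:chi}) becomes
\[
\chi=e^{-(V-\sum_kR_k)/2}\prod_k\phi(R_k).
\]

The state of the output mode is within $2\sqrt{1-F}$ of the one photon state in trace norm. Hence $\chi(z)\to\phi(|z|^2)$ uniformly. In particular, eventually $\chi<0$ on the circle $|z|^2=3$. At each point of this circle, some index $k=k(z)$ therefore has $\phi(3)\leq\phi(R_k)<0$, and
\[
|\chi|\leq|\phi(R_k)|\,e^{-(V-R_k)/5}.
\]
The left side tends to $|\phi(3)|$. It follows that $R_{k(z)}\to3$ and $V-R_{k(z)}\to0$ uniformly on the circle. Eventually $R_{k(z)}>2$ and all other $R_k$ are less than $1$. By continuity $k(z)$ is then constant on the circle, and we relabel so that it equals $1$. By homogeneity,
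\[
V\to|z|^2,\qquad R_1\to|z|^2,\qquad R:=\sum_{k\geq2}R_k\to0
\]
as quadratic forms.

Let $\chi_1=(1-R_1)e^{-V/2}$ and $N_1$ be the characteristic function and negativity for the same system with input $B^\ast(\nu_1)|0\rangle$. Then $\chi=\chi_1\prod_{k\geq2}(1-R_k)$. Expanding the product gives
\[
\Big|\prod_{k\geq2}(1-R_k)-1+R\Big|\leq e^R-1-R\leq R^2e^R .
\]
Let $t$ be the trace of the nonnegative form $R$, so that $R\leq t|z|^2$. By (\ref{eq:phase}),
\[
N-N_1=\frac1{2\pi}\int\chi_1R\,dz+O(t^2)=\frac1{2\pi}\int\phi(|z|^2)R\,dz+o(t)=-3t+o(t),
\]
where none of the estimates depends on $n$. So eventually $N\leq N_1$. By Theorem \ref{thm:bound} and the monotonicity of $W$, we have $N_1\leq W(\eta)$. Now (\ref{eq:FN}) gives $F\leq(1+W(\eta))/2$, a contradiction. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:pair}:~} First we prove that every system has $N\leq\sup_k\Psi(Y(k))$. The supremum is nonnegative, since $\Psi\geq-(V_1V_2)^{-1/2}$ and two-valued profiles make $V_1V_2$ arbitrarily large. So we may assume $N>0$.

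By (\ref{eq:c1}), (\ref{eq:c2}) and (\ref{eq:bog}), every Bogoliubov transform of $c$ satisfies
\[
|\hat f'(\omega)|^2-|\hat h'(-\omega)|^2=|\alpha|^2q(\omega)-|\beta|^2q(-\omega)=q(\omega),
\]
and $|\hat f'|$ is bounded by a multiple of $\sqrt q$. We may therefore replace $c$ by any Bogoliubov transform. Choose one that makes $\|w_z\|^2$ a multiple of $|z|^2$, that is, $\langle f,h\rangle=0$. Then adjust the phases of $c$ and $\nu$ so that $\langle f,\nu\rangle$ and $\langle h,\nu\rangle$ are real. Lemma \ref{lem:formulas} applies and gives $N=\Psi(Y_0)$, where $Y_0=(a_1,a_2,V_1,V_2)$.

Consider a linear functional
\[
\ell(a_1,a_2,V_1,V_2)=\zeta_1a_1+\zeta_2a_2-\lambda_1V_1-\lambda_2V_2,\qquad\zeta_j\geq0,\quad\lambda_j>0 .
\]
We claim that $\ell(Y_0)\leq\ell(Y(k))$ for some gain profile $k$. The Bogoliubov transform $(w_1,w_2)\mapsto(tw_1,w_2/t)$, $t>0$, keeps the inner products with $\nu$ real. It rescales the four coordinates exactly as $k\mapsto tk$ does. So it suffices to treat $\lambda_1=\lambda_2$.

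Put $x(\omega)=|\hat f(\omega)|$ and $y(\omega)=|\hat h(-\omega)|$, so that $x^2-y^2=q$. Since $p$ is even, the real numbers $\langle f,\nu\rangle$ and $\langle h,\nu\rangle$ have moduli at most $\int\sqrt p\,x$ and $\int\sqrt p\,y$. The quantity $\zeta_1a_1+\zeta_2a_2$ is a convex function of these two numbers, so it is bounded by its value at a corner of this rectangle. Thus, for one choice of sign,
\[
\zeta_1a_1+\zeta_2a_2\leq\zeta_1\int\sqrt p\,(x\pm y)+\zeta_2\int\sqrt p\,(x\mp y).
\]
Set $k=(x\pm y)/\sqrt q$, with $k=1$ where $q=0$. Then $\sqrt q/k=x\mp y$, both $k$ and $1/k$ are bounded, and
\[
\int q(k^2+k^{-2})=2\|f\|^2+2\|h\|^2=V_1+V_2 .
\]
Hence $\ell(Y_0)\leq\ell(Y(k))$. This $k$ need not be even. However, $Y(k)$ is the average of the values of $Y$ at the even extensions of its two halves, so one of these extensions proves the claim.

By Lyapunov's theorem, the set of all $Y(k)$ is convex, since two profiles can be spliced along a symmetric set. Add to it the cone $(-\infty,0]^2\times[0,\infty)^2$, and let $\mathcal C$ be the closure. If $Y_0\notin\mathcal C$, some linear functional satisfies $\ell(Y_0)>\sup_{\mathcal C}\ell$. The cone forces $\zeta_j,\lambda_j\geq0$. The last two coordinates are nonnegative on $\mathcal C$, so a small increase of the $\lambda_j$ preserves the strict inequality. This contradicts the claim, and so $Y_0\in\mathcal C$.

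Consequently there are profiles $k_n$ for which the first two coordinates of $Y(k_n)$ have lower limits at least $a_1,a_2$, and the last two have upper limits at most $V_1,V_2$. Since $\Psi(Y_0)>0$, formula (\ref{eq:N}) gives $\liminf_n\Psi(Y(k_n))\geq N$.

Next we show that each value $\Psi(Y(k))$ can be approached. A cascade of the amplifiers of Example 1 satisfies (\ref{eq:dpa}) with $T(s)=\prod_j(s-\sigma_j)/(s+\rho_j)$. The functions $\log|T(i\omega)|$ form an additive group. For $t\in\mathbb R$, $\rho>0$ and large $n$, take $n$ equal factors with $\sigma^2=\rho^2+2t/n$. This shows that the uniform closure of the group contains $t/(\omega^2+\rho^2)$, and hence the closed linear span of these functions. By partial fractions this span is an algebra. By the Stone--Weierstrass theorem it contains every real even continuous function that vanishes at infinity. Therefore $\log k$ is a bounded almost everywhere limit of functions $\log|T(i\omega)|$. By dominated convergence, it suffices to treat $k=|T(i\omega)|$.

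Define pulses by $\hat\mu_0=\sqrt q$ and $\hat\nu_0=\sqrt p\,T(i\omega)^\ast/|T(i\omega)|$. The pulse $\mu_0$ is real. By (\ref{eq:dpa}) and Lemma \ref{lem:formulas}, the cascade with input $\nu_0$ and target $\mu_0$ has $N=\Psi(Y(k))$. Using Lemma \ref{lem:allpass}, place before it a passive cascade that maps $\nu$ to within $\delta$ of $\nu_0(t-\tau_1)$. Place after it one that maps $\mu_0$ to within $\delta$ of $\mu(t-\tau_2)$. Both act unitarily on pulses and commute with delays. So the whole system, with input $\nu$ and target $\mu(t-\tau_1-\tau_2)$, has the same negativity as the amplifier cascade with an input and a target within $\delta$ of $\nu_0$ and $\mu_0$. By (\ref{eq:phase}) and (\ref{eq:chi}), $N$ depends continuously on these two pulses. Letting $\delta\to0$ finishes the proof. \hfill$\blacksquare$

\end{document}
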